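# On the cost of early stopping with the Lanczos method in cubic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping ends the minimization of a cubic model when the true objective increases along the inner iterates. The Lanczos method gives only the coordinates of these iterates, so each one must be assembled before the objective can be evaluated. We ask how many matrix-vector products are needed to assemble $J$ Krylov minimizers, the last being the $j$-th, with $s$ stored vectors. We work in exact arithmetic, with solvers that act on vectors through products, inner products and linear combinations. We give an algorithm for $s\ge 6$, and a lower bound valid for every model whose Krylov space has dimension at least $j$. The two bounds agree up to constant factors and a shift of $s$ by seven. For fixed $s$ the cost is of order $j+J^{1+1/s+O(1/s^2)}$, and with $\Theta(\log J)$ vectors it is of order $j+J\log J$. If a positive error is tolerated, five vectors and $2j+J$ products suffice, but any scheme that beats the lower bound needs unbounded coefficients as the error tends to zero. No claim is made about floating-point arithmetic.

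**Keywords** Cubic regularization, early stopping, Lanczos method, limited memory, checkpointing, lower bounds.

## 1. Introduction

Cubic regularization methods [5, 16] minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by computing, at the current point $x$, an approximate minimizer of the model

$$
m(p)=g^Tp+\tfrac12p^TBp+\tfrac13\sigma\|p\|^3. \tag{1.1}
$$

Here $g=\nabla f(x)\neq0$, $B$ is symmetric and $\sigma>0$. For large problems the standard approach uses the Lanczos method to find the minimizer $p_i$ of $m$ over the $i$-th Krylov space [5, 12]. The Lanczos basis is usually too large to keep, and a second pass regenerates it when the step has to be formed.

Bianconcini, Liuzzi, Morini and Sciandrone [1] proposed to evaluate $f$ at every $N$-th inner iterate and to stop once these values cease to decrease. They combined this *early stopping* rule with a gradient method. They set the Lanczos method aside because they expected the repeated second passes to be too expensive [1, Section 4]. Indeed, forming $p_N,p_{2N},\dots,p_{JN}$ in this way takes about $jJ/2$ products with $B$, where $j=JN$. Accumulating up to $s$ iterates in each pass, once their coordinates are known, still leaves a count of order $jJ/s$.

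This raises the question of how much of that cost is unavoidable. When $\sigma=0$ and $B$ is positive definite, conjugate gradients produce all the Krylov minimizers with a few vectors and one product each. What is the best substitute when $\sigma>0$?

The answer is expressed by the function

$$
\psi(k,J)=
\begin{cases}
kJ^{1/k} & \text{if } k\le\log J,\\[1mm]
\dfrac{\log J}{\log(2k/\log J)} & \text{if } k>\log J,
\end{cases}
\qquad k\ge1,\ J\ge2. \tag{1.2}
$$

All our results assume exact arithmetic and concern the solvers of Definition 2.2. We show that $s\ge6$ vectors and

$$
3j+2J\,\psi(s-5,J)
$$

products suffice. The same order is attained when $J$ is not known in advance, as in early stopping. Conversely, for $J\ge4$ every solver with $s$ vectors needs at least

$$
\max\{\,j-1,\ 2^{-10}L\,\psi(s+2,L)\,\},\qquad L=\lceil J/3\rceil,
$$

products. This lower bound holds for *every* model (1.1) whose Krylov space has dimension at least $j$, even if the solver knows the model beforehand. In particular, a bounded number of products per Krylov minimizer requires polynomially many vectors. The lower bound concerns exact iterates, and Section 5 shows what changes when they are approximated.

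Earlier low-memory methods address related tasks. Two-pass methods and their checkpointed variants, surveyed in [8], assemble one final vector. Dussault and Orban [10] avoid the second pass by solving shifted systems on a fixed grid, with storage proportional to the number of shifts. The methods of [6, 7, 9] use rational functions, with storage that grows with the number of poles. The classical obstruction to short recurrences is the theorem of Faber and Manteuffel [11], which concerns linear systems. We know of no earlier bound for the sequence of Krylov minimizers of (1.1).

Our algorithm reduces the problem to the reversal of a chain of computations, and then uses Griewank's binomial checkpointing [13]. That schedule is known to be optimal among schedules that store states of the chain [14, 15]. Our lower bound needs a different argument, since a solver may store arbitrary linear combinations and need not follow any chain. It uses two notions from linear control, controllability indices [3] and state feedback [17].

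Section 2 reviews the Lanczos method and specifies the solvers. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 deals with approximate iterates.

**Notations.** The norm is Euclidean, $e_r$ is the $r$-th coordinate vector and $I$ is the identity matrix. Logarithms are in base two.

## 2. The Lanczos method for the cubic model

Let $\mathcal K_i=\operatorname{span}\{g,Bg,\dots,B^{i-1}g\}$, and let $\nu$ be the largest dimension of these spaces. The Lanczos method generates orthonormal vectors $q_1=g/\|g\|,q_2,\dots,q_\nu$ such that

$$
BQ_t=Q_tT_t+h_te_t^T,\qquad Q_t=(q_1,\dots,q_t),\qquad h_t=\beta_tq_{t+1}. \tag{2.1}
$$

The matrix $T_t$ is symmetric tridiagonal, with positive off-diagonal entries $\beta_1,\dots,\beta_{t-1}$. We set $\beta_\nu=0$ and $h_\nu=0$. The pair $(q_{t+1},h_{t+1})$ is obtained from $(q_t,h_t)$ with one product and one work vector.

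By [5, Theorem 3.1], $p_i=Q_iy_i$ is a global minimizer of $m$ over $\mathcal K_i$ if and only if

$$
(T_i+\lambda_iI)y_i=-\|g\|e_1,\qquad \lambda_i=\sigma\|y_i\|,\qquad T_i+\lambda_iI\succeq0. \tag{2.2}
$$

We write $y_{i,r}$ for the entries of $y_i$ and set $y_{i,i+1}=0$. For $1\le t\le i$ we define the truncation $p_i^t=\sum_{r\le t}y_{i,r}q_r$.

The next lemma collects the facts that we need. They are essentially known (see [4] for the monotonicity), and we include the short proof.

**LEMMA 2.1.** *For $1\le i\le\nu$ the minimizer $p_i$ is unique and all the entries of $y_i$ are nonzero. Moreover $0<\lambda_1<\dots<\lambda_\nu$, and*

$$
(B+\lambda_iI)p_i^t=-g-\beta_ty_{i,t+1}q_t+y_{i,t}h_t,\qquad 1\le t\le i. \tag{2.3}
$$

*Proof.* No eigenvector of $T_i$ is orthogonal to $e_1$, and $e_1$ lies in the range of $T_i+\lambda_iI$. Hence this matrix is positive definite.

Let $\widehat T_i$ be obtained from $T_i$ by changing the signs of the off-diagonal entries. The two matrices are similar through $\operatorname{diag}(1,-1,1,\dots)$. Whenever $T_i+\lambda I\succ0$, the matrix $\widehat T_i+\lambda I$ is an irreducible Stieltjes matrix, so its inverse has positive entries. Thus

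$$
u_i(\lambda)=\|g\|(\widehat T_i+\lambda I)^{-1}e_1
$$

is positive, and its norm decreases with $\lambda$. The increasing function $\lambda-\sigma\|u_i(\lambda)\|$ has $\lambda_i>0$ as its only zero, and $y_i$ equals $u_i(\lambda_i)$ up to the signs of its entries. This proves the first sentence.

For $i<\nu$, let $\bar u$ consist of the first $i$ entries of $u_{i+1}(\lambda_{i+1})$. The matrix $T_i+\lambda_{i+1}I$ is positive definite, and $(\widehat T_i+\lambda_{i+1}I)\bar u$ equals $\|g\|e_1$ plus a positive multiple of $e_i$. Hence $\bar u>u_i(\lambda_{i+1})$ entrywise. It follows that $\lambda_{i+1}>\sigma\|u_i(\lambda_{i+1})\|$, and so $\lambda_{i+1}>\lambda_i$.

Finally, (2.3) follows from (2.1) and the first $t$ rows of (2.2). □

We now specify the methods under consideration.

**DEFINITION 2.2.** An *$s$-vector solver* stores $s$ vectors of $\mathbb R^n$, initially $g$ and $s-1$ zero vectors. It may perform the following operations:

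- a *linear step*, which replaces the stored vectors by linear combinations of them;
- a *product*, which overwrites a stored vector with $Bv$, where $v$ is a stored vector;
- a *delivery*, which passes a stored vector $p$ to the routine that evaluates $f(x+p)$.

Inner products, scalar computations and the storage of scalars are unrestricted. The cost of a run is its number of products.

Since $\nabla m(p)=g+Bp+\sigma\|p\|p$, this class contains the unpreconditioned gradient, conjugate gradient and limited-memory quasi-Newton methods for (1.1). It also contains the Lanczos method with any number of passes.

The task is to deliver $p_{i_1},\dots,p_{i_J}$, where

$$
1\le i_1<\dots<i_J=j\le\nu. \tag{2.4}
$$

Early stopping corresponds to $i_l=lN$, with deliveries in increasing order and with $J$ revealed only when the rule fires. One further vector retains the preceding iterate, which the rule then returns.

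## 3. A Lanczos algorithm for early stopping

Write $z_l=p_{i_l}$, $z_l^t=p_{i_l}^t$ and $\mu_l=\lambda_{i_l}$. By (2.3), the truncations $z_l^t$ are eigenvectors of $B$ up to multiples of the three vectors $g,q_t,h_t$. We can therefore store many of them in a single sum, and remove them from it one at a time. For $1\le a\le b\le J$ and $1\le t\le i_a$, define

$$
w(a,b,t)=\sum_{l=a}^b\omega_{l,b}\,z_l^t,\qquad \omega_{l,b}=\prod_{r=b+1}^J(\mu_r-\mu_l).
$$

The weights are positive by Lemma 2.1.

**LEMMA 3.1.** *The following identities hold, with scalars $\xi,\xi_1,\xi_2,\xi_3$ that are determined by $T_j$, $\|g\|$ and $\sigma$.*

(i) *If $a<b$, then $w(a,b-1,t)=(B+\mu_bI)w(a,b,t)+\xi_1g+\xi_2q_t+\xi_3h_t$.*

(ii) *If $t<i_a$, then $w(a,b,t+1)=w(a,b,t)+\xi q_{t+1}$.*

(iii) *If $t=i_a$, then $w(a,a,t)=\omega_{a,a}z_a$, and $w(a+1,b,t)=w(a,b,t)-\omega_{a,b}z_a$ for $b>a$.*

*Proof.* We have

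$$
(B+\mu_bI)z_l^t=(\mu_b-\mu_l)z_l^t+(B+\mu_lI)z_l^t,
$$

and the last term is given by (2.3). The coefficient $\omega_{l,b}(\mu_b-\mu_l)$ equals $\omega_{l,b-1}$ for $l<b$ and vanishes for $l=b$. This proves (i). Items (ii) and (iii) follow from the definitions. □

Item (i) generates the sums in order of decreasing $b$, at one product each. Item (iii) uses them in order of increasing $b$. We thus have a chain to reverse, and the procedure SWEEP below does so with the schedule of [13]. Let

$$
c(k,J)=\min\Big\{c\in\{0,1,2,\dots\}:\ \tbinom{k+c}{c}\ge J\Big\}.
$$

> **Algorithm 3.1: Delivery of $z_1,\dots,z_J$**
>
> Given $s\ge6$ and the indices (2.4). Reserve four vectors for $g$, $q_t$, $h_t$ and the result of a product. Call the other $s-4$ vectors *slots*. The counters $a$ and $t$ are global.
>
> 1. Perform $j$ Lanczos steps and retain $T_j$. Compute $\mu_l$ and $y_{i_l}$ for $l=1,\dots,J$.
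> 2. Set $a=t=1$ and recompute $q_1,h_1$. Store $w(1,J,1)$, which is a multiple of $g$, in a slot.
> 3. Call SWEEP$(J,\ s-4,\ c(s-5,J))$.
>
> **SWEEP$(b,k,c)$**
>
> **If** $b=a$:
> - Advance the Lanczos recurrence until $t=i_a$, updating every occupied slot by Lemma 3.1(ii).
> - Deliver $z_a$ and update the other occupied slots by Lemma 3.1(iii).
> - Free the slot used for $z_a$ and set $a=a+1$.
>
> **Else**:
> - Set $b'=\min\{b-1,\ a-1+\binom{k-2+c}{c}\}$.
> - Copy $w(a,b,t)$ into a free slot, and turn the copy into $w(a,b',t)$ by Lemma 3.1(i).
> - Call SWEEP$(b',k-1,c)$, and then SWEEP$(b,k,c-1)$.

We first relate $c(k,J)$ to the function (1.2).

**LEMMA 3.2.** *For $k\ge1$ and $J\ge2$ we have $c(k,J)\le2\psi(k,J)+1$.*

*Proof.* For $c\ge1$, the binomial coefficient $\binom{k+c}{c}$ is at least $(1+c/k)^k$ and at least $(1+k/c)^c$.

If $k\le\log J$, the first estimate shows that $c=\lceil k(J^{1/k}-1)\rceil\le\psi(k,J)$ is admissible.

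If $k>\log J$, put $\zeta=k/\log J$ and $\psi=\psi(k,J)$. Then $k/\psi=\zeta\log(2\zeta)\ge\zeta$. Since $(1+k/c)^c$ increases with $c$, the choice $c=\lceil2\psi\rceil$ gives

$$
(1+k/c)^c\ge(1+\zeta/2)^{2\psi}\ge(2\zeta)^\psi=J. \qquad\square
$$

We can now bound the cost of the algorithm.

**PROPOSITION 3.3.** *Let $s\ge6$ and $J\ge2$, and assume (2.4).*

(i) *Algorithm 3.1 is an $s$-vector solver. It delivers $z_1,\dots,z_J$, in this order, with at most*

$$
2j+J\,c(s-5,J)\le3j+2J\,\psi(s-5,J)
$$

*products.*

(ii) *If $i_l=lN$, there is an $s$-vector solver that does not know $J$ and delivers $z_1,\dots,z_J$, in this order, within its first $10j+4J\,\psi(s-5,J)$ products.*

*Proof.* Consider a call SWEEP$(b,k,c)$ made under the following conditions:

- one slot holds $w(a,b,t)$, and $k-1$ slots are free;
- any other occupied slot holds $w(a,\bar b,t)$ for some $\bar b>b$;
- $b-a+1\le\binom{k-1+c}{c}$.

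We claim that the call delivers $z_a,\dots,z_b$, frees its slots, and keeps the other slots up to date. We also claim that it uses Lemma 3.1(i) at most $c$ times for each value of the second argument of $w$.

The proof is by induction on $b-a$. For $b=a$ the claim follows from Lemma 3.1(ii) and (iii).

For $b>a$, the third condition forces $k\ge2$ and $c\ge1$, and then $a\le b'<b$. The first recursive call satisfies the conditions by the choice of $b'$. At the second recursive call the counter $a$ equals $b'+1$, and Pascal's rule gives

$$
b-b'\le\max\Big\{1,\ \tbinom{k-1+c}{c}-\tbinom{k-2+c}{c}\Big\}=\tbinom{k-2+c}{c-1}.
$$

Thus the second call also satisfies the conditions. Values of the second argument up to $b'$ are used only in the first call, at most $c$ times each. Larger values are used once before that call, and at most $c-1$ times in the second call. This proves the claim.

Step 1 costs $j$ products. The recomputation of $h_1,\dots,h_j$ costs another $j$, because $t$ never decreases. Item (i) now follows from the claim, Lemma 3.2 and $J\le j$.

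For (ii), apply Algorithm 3.1 successively, for $r=0,1,2,\dots$, to the multiples of $N$ in $(2^{r-1},2^r]$ that do not exceed $\nu$. Empty groups are skipped, and Step 1 detects $\nu$ if it is reached. Suppose that $j$ belongs to group $r$, so that $2^r<2j$.

The Lanczos passes for groups $0,\dots,r$ cost less than $2^{r+2}<8j$ products. Each of these groups lies in an interval of length less than $JN$, so it has at most $J$ members. Together they have at most $2^r/N<2J$ members. The total cost is therefore at most $8j+2J\,c(s-5,J)$, and Lemma 3.2 completes the proof. □

Each product is accompanied by $O(sn)$ arithmetic operations on vectors, and so is each delivery. The delivered vectors are the Krylov minimizers themselves. Hence the early stopping rule makes the same decisions as it would with the whole basis in memory.

## 4. Lower bounds on the number of products

We first study the task of producing eigenvectors of a linear map, and then reduce the cubic model to it.

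Let $A$ be a linear map on a finite-dimensional space. For a subspace $S$, put

$$
K_0(S)=\{0\},\qquad K_t(S)=S+AS+\dots+A^{t-1}S.
$$

The *level* of $v\in S$ is the least $t\ge0$ such that $A^tv\in K_t(S)$. The vectors of level at most $t$ form a subspace $F_t$ of $S$, and $F_t\subseteq F_{t+1}$.

Choose a basis of $S$ that contains a basis of each $F_t$, and let $d(u)\ge1$ be the level of the basis vector $u$. We call these numbers the *indices* of $S$. They are the controllability indices of [3].

The map $v\mapsto A^\tau v$ sends $S$ onto $K_{\tau+1}(S)/K_\tau(S)$, with kernel $F_\tau$. Consequently,

$$
\{A^\tau u:\ 0\le\tau<\min\{t,d(u)\}\}\quad\text{is a basis of }K_t(S), \tag{4.1}
$$

where $u$ runs over the chosen basis of $S$.

**LEMMA 4.1.** *Let $V$ be an $A$-invariant subspace of dimension $x\ge1$.*

(i) *If $v\in S$ and $A^tv\in K_t(S)+V$, then the level of $v$ is at most $t+x$.*

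(ii) *For $t\ge1$,*

$$
\dim(K_t(S)\cap V)\le H(S,t,x):=\sum_{u:\ d(u)<t+x}\min\{t,d(u)\}.
$$

*Proof.* Let $\chi$ be the characteristic polynomial of the restriction of $A$ to $V$. It is monic of degree $x$, and $\chi(A)V=\{0\}$. Under the assumption of (i),

$$
\chi(A)A^tv\in\chi(A)K_t(S)\subseteq K_{t+x}(S).
$$

The vector $\chi(A)A^tv$ differs from $A^{t+x}v$ by an element of $K_{t+x}(S)$. This proves (i).

For (ii), let $W$ be spanned by the vectors $A^\tau u$ with $\tau<t$ and $d(u)\ge t+x$. By (4.1), $W$ has codimension $H(S,t,x)$ in $K_t(S)$. It suffices to show that $W\cap V=\{0\}$.

Suppose that $W\cap V$ contains a nonzero vector, and let $\tau<t$ be the largest exponent in its expansion. Then $A^\tau v\in K_\tau(S)+V$, where $v$ is a nonzero combination of basis vectors with $d(u)\ge t+x$. By (i), $v\in F_{t+x-1}$. This is impossible, since $F_{t+x-1}$ is spanned by the other basis vectors. □

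Now let $\hat z_1,\dots,\hat z_L$ be linearly independent eigenvectors of $A$. Suppose that $S_0,\dots,S_C$ are subspaces of dimension at most $k$ such that

$$
\begin{aligned}
&S_{r+1}\subseteq S_r+\operatorname{span}\{Av_r\},\quad v_r\in S_r, && 0\le r<C,\\
&\hat z_l\in S_{r_l}, && 0\le r_1\le\dots\le r_L\le C.
\end{aligned} \tag{4.2}
$$

Let $\ell_r$ be the level of $v_r$ in $S_r$. The next lemma shows that progress at a given scale can be made only by products whose level is of that scale. Since each product has a single level, the costs of different scales add up.

**LEMMA 4.2.** *Assume (4.2), and let $t\ge1$ and $1\le x\le L$ be integers. The number of $r$ with $t<\ell_r\le t+x$ is at least*

$$
\sum_{l=1}^{L-x+1}\max\Big\{0,\ 1-\frac{H(S_{r_l},t,x)}{x}\Big\}.
$$

*Proof.* Fix $l$, and let $V=\operatorname{span}\{\hat z_l,\dots,\hat z_{l+x-1}\}$. For $r_l\le r\le r_{l+x-1}$, define

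$$
U_r=K_t(S_r)+\operatorname{span}\{\hat z_{l'}:\ l\le l'<l+x,\ r_{l'}\le r\}.
$$

At $r=r_l$ we have $U_r=K_t(S_r)$, so $\dim(U_r\cap V)\le H(S_{r_l},t,x)$ by Lemma 4.1(ii). At $r=r_{l+x-1}$ we have $\dim(U_r\cap V)=x$.

By (4.2), $U_{r+1}\subseteq U_r+\operatorname{span}\{A^tv_r\}$. Hence $\dim(U_r\cap V)$ increases by at most one at each step. It can increase only if

$$
A^tv_r\notin U_r\qquad\text{and}\qquad A^tv_r\in U_r+V=K_t(S_r)+V.
$$

The first condition gives $\ell_r>t$. The second gives $\ell_r\le t+x$, by Lemma 4.1(i).

Thus at least $\max\{0,x-H(S_{r_l},t,x)\}$ values of $r$ in $[r_l,r_{l+x-1})$ satisfy $t<\ell_r\le t+x$. Each $r$ belongs to at most $x$ of these intervals. Summing over $l$ gives the result. □

**PROPOSITION 4.3.** *If (4.2) holds with $k\ge2$ and $L\ge2$, then*

$$
\max\{C,L\}\ge2^{-10}L\,\psi(k,L).
$$

*Proof.* Put $c=\max\{C,L\}/L\ge1$ and $\Lambda=\log L$. We derive two inequalities that depend on an integer $a\ge0$, and then choose $a$.

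For integers $d\ge1$ and $b\ge0$, define

$$
\theta(d,b)=
\begin{cases}
\min\{1,d\,2^{-b}\}&\text{if } d<2^{a+b+1},\\
0&\text{otherwise.}
\end{cases}
$$

At most $a+1$ values of $b$ satisfy $d\,2^{-a-1}<2^b\le d$. The values with $2^b>d$ contribute less than $2$ in total. Therefore

$$
\sum_{b\ge0}\theta(d,b)\le a+3. \tag{4.3}
$$

*First inequality.* Apply Lemma 4.2 to all the pairs

$$
x=2^b,\quad t=\rho\,2^b,\qquad 0\le b\le\lfloor\Lambda\rfloor,\quad 2^a\le\rho<2^{a+1},
$$

with $b$ and $\rho$ integers. The intervals $(t,t+x]$ are pairwise disjoint. An index $d$ contributes to $H/x$ only if $d<2^{a+b+1}$, and then it contributes at most $d\,2^{-b}$. Hence

$$
\max\{0,1-H/x\}\ge1-\sum_d\theta(d,b),
$$

where the sum runs over the indices of $S_{r_l}$. There are at most $k$ of them. Moreover, $\sum_b(L-2^b+1)>(\Lambda-2)L$. By (4.3) we obtain

$$
c>2^a\big(\Lambda-2-k(a+3)\big). \tag{4.4}
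$$

*Second inequality.* Apply Lemma 4.2 to the pairs

$$
t=2^b,\quad x=2^{a+b},\qquad 0\le b\le\lfloor\Lambda\rfloor-a.
$$

Since $(t,t+x]\subseteq(2^b,2^{a+b+1}]$, each level belongs to at most $a+1$ of these intervals. An index $d$ contributes at most $2^{-a}\theta(d,b)$ to $H/x$. Moreover, $\sum_b(L-2^{a+b}+1)>(\Lambda-a-2)L$. Thus

$$
(a+1)c>\Lambda-a-2-k(a+3)2^{-a}.
$$

This also holds trivially when $a>\lfloor\Lambda\rfloor$.

If $c\le k$, choose $a=\lceil\log(k/c)\rceil$. Then $k2^{-a}\le c$, and $c\ge1$ gives $\Lambda<3(a+2)c$. Hence

$$
\Lambda<3c\log(8k/c)\qquad\text{if } c\le k. \tag{4.5}
$$

The right-hand side of (4.5) increases with $c$ on $(0,k]$.

*Conclusion.* Write $\psi=\psi(k,L)$ and distinguish three cases.

Suppose first that $k>\Lambda$. Put $\eta=\log(2k/\Lambda)>1$, so that $\psi=\Lambda/\eta<k$. If $c\le\psi/32$, then (4.5) gives

$$
\Lambda<\frac{3\Lambda}{32\eta}\,(7+\eta+\log\eta)\le\frac{27}{32}\Lambda,
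$$

a contradiction. Thus $c>\psi/32$.

Suppose next that $k\le\Lambda<4k+2$. Then $\psi=k2^{\Lambda/k}<32k$. If $c\le k/32$, then (4.5) gives $\Lambda<3k/4$, a contradiction. Thus $c>k/32>2^{-10}\psi$.

Finally, suppose that $\Lambda\ge4k+2$. Take $a=\lfloor(\Lambda-2)/k\rfloor-4\ge0$ in (4.4). This gives

$$
c>2^ak>k\,2^{(\Lambda-2)/k-5}\ge\psi/64. \qquad\square
$$

We are ready for the lower bound for cubic models.

**PROPOSITION 4.4.** *Consider any model (1.1) and any indices (2.4) with $J\ge4$, and let $L=\lceil J/3\rceil$. Every run of an $s$-vector solver that delivers $p_{i_1},\dots,p_{i_J}$, in any order, contains at least*

$$
\max\{\,j-1,\ 2^{-10}L\,\psi(s+2,L)\,\} \tag{4.6}
$$

*products.*

*Proof.* Let $C$ be the number of products. After $r$ products, all the stored vectors lie in $\mathcal K_{r+1}$. Since $y_{j,j}\neq0$, we have $C\ge j-1\ge L$.

Put $t=2L-1$, and let $\mathcal I$ consist of the $L$ largest indices in (2.4). Each $i\in\mathcal I$ satisfies $i\ge J-L+1\ge t$. In $\mathbb R^t$, define

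$$
T=T_t,\qquad E=\operatorname{span}\{e_1,e_t\},\qquad \hat p_i=Q_t^Tp_i\quad(i\in\mathcal I).
$$

By (2.1) and (2.2),

$$
(T+\lambda_iI)\hat p_i\in E,\qquad Q_t^TBv-TQ_t^Tv\in E\quad\text{for all } v\in\mathbb R^n. \tag{4.7}
$$

We first show that the vectors $\hat p_i$ are linearly independent. If $\varphi$ is a polynomial of degree at most $L-1$, then (4.7) gives

$$
\varphi(T)\hat p_i-\varphi(-\lambda_i)\hat p_i\in E+TE+\dots+T^{L-2}E.
$$

Since $T$ is tridiagonal of order $2L-1$, every vector in the space on the right has zero $L$-th entry. Thus

$$
e_L^T\varphi(T)\hat p_i=\varphi(-\lambda_i)\,y_{i,L}.
$$

By Lemma 2.1, the $\lambda_i$ are distinct and $y_{i,L}\neq0$. Applying $e_L^T\varphi(T)$ to a vanishing linear combination, with $\varphi$ running over the Lagrange polynomials of the nodes $-\lambda_i$, shows that all its coefficients are zero.

We may therefore define a linear map $A$ on $\mathbb R^t$ by setting $A\hat p_i=-\lambda_i\hat p_i$ for $i\in\mathcal I$, and $A=T$ on a complement of the span of these vectors. By (4.7), the range of $A-T$ is contained in $E$.

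Let $R_r$ be the span of the stored vectors immediately after the $r$-th product, with $R_0=\operatorname{span}\{g\}$. Define

$$
S_r=Q_t^TR_r+E,
$$

so that $\dim S_r\le s+2$. Until the next product, every stored or delivered vector belongs to $R_r$. If the next product is applied to $v$, put $v_r=Q_t^Tv\in S_r$. By (4.7), $Q_t^TBv\in Av_r+E$, and hence

$$
S_{r+1}\subseteq S_r+\operatorname{span}\{Av_r\}.
$$

Thus (4.2) holds with $k=s+2$, for the eigenvectors $\hat p_i$ listed in order of delivery. Proposition 4.3 and $C\ge L$ give the result. □

The proof places no restriction on how the coefficients of the linear steps are chosen. It therefore covers randomized solvers and solvers that know $B$ in advance. It also explains why conjugate gradients escape the bound: for $\sigma=0$ all the shifts $\lambda_i$ coincide.

**COROLLARY 4.5.** *The following statements hold as $J\to\infty$, uniformly over all models (1.1) and indices (2.4).*

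(i) *For fixed $s\ge6$, the least number of products needed to deliver $p_{i_1},\dots,p_{i_J}$ is $\Omega(j+J^{1+1/(s+2)})$ and $O(j+J^{1+1/(s-5)})$.*

(ii) *For $s=\Theta(\log J)$, this number is $\Theta(j+J\log J)$.*

(iii) *All of $p_1,\dots,p_j$ can be delivered with $O(j)$ products if and only if $s\ge j^\eta$ for some constant $\eta>0$ and all large $j$.*

*Proof.* Items (i) and (ii) follow by inserting (1.2) into Propositions 3.3 and 4.4. For (ii), note that both branches of (1.2) are $\Theta(\log J)$ when $k=\Theta(\log J)$.

In (iii) we have $J=j$. If $s\ge j^\eta$, then $\psi(s-5,j)=O(1)$, and Proposition 3.3 applies.

Conversely, a cost of $O(j)$ implies $\psi(s+2,L)\le\kappa$ for some constant $\kappa$. The first branch of (1.2) is at least $\log L$, so the second branch must apply for large $j$. It gives $s+2\ge\frac12L^{1/\kappa}\log L$. □

## 5. Approximate iterates

Proposition 4.4 concerns exact Krylov minimizers, and this restriction cannot be dropped. Giving rapidly decreasing weights to the terms of a stored sum removes the need to reverse the chain. The situation resembles the gap between exact and approximate bilinear algorithms [2].

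**PROPOSITION 5.1.** *Assume (2.4), and let $\delta>0$. There is a $5$-vector solver that uses at most $2j+J$ products and delivers, in order, vectors $\tilde z_1,\dots,\tilde z_J$ with*

$$
\|\tilde z_l-z_l\|\le\delta\|z_l\|,\qquad l=1,\dots,J. \tag{5.1}
$$

*Proof.* Perform Step 1 of Algorithm 3.1. For $l\ge a$, put $\pi_{l,a}=\prod_{r<a}(\mu_r-\mu_l)$, which is nonzero. Choose $\tau\in(0,1]$ such that

$$
\tau\sum_{l>a}|\pi_{l,a}|\,\mu_l\le\delta\,|\pi_{a,a}|\,\mu_a,\qquad a=1,\dots,J.
$$

Besides $g$, $q_t$, $h_t$ and a work vector, store only

$$
\tilde w(a,t)=\sum_{l=a}^J\tau^l\pi_{l,a}z_l^t.
$$

Initially $a=t=1$, and this vector is a multiple of $g$. Advance $t$ to $i_a$ as in Lemma 3.1(ii), and deliver

$$
\tilde z_a=\frac{\tilde w(a,t)}{\tau^a\pi_{a,a}}.
$$

Since $z_a^t=z_a$ and $\|z_l^t\|\le\|z_l\|=\mu_l/\sigma$, the choice of $\tau$ gives (5.1).

If $a<J$, then by (2.3) the vector $(B+\mu_aI)\tilde w(a,t)$ equals $\tilde w(a+1,t)$ plus a known combination of $g,q_t,h_t$. One product therefore increases $a$ by one. The two Lanczos passes account for the other $2j$ products. □

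When $i_l=lN$ and $J$ is unknown, the grouping used in Proposition 3.3(ii) gives (5.1) with at most $8j+2J$ products.

The weights in this construction become more and more unbalanced as $\delta\to0$. Some degeneration of this kind is necessary. Call a run *$\Gamma$-bounded* if, before the first product or delivery and between any two consecutive ones, its linear steps compose to an $s\times s$ matrix whose entries have modulus at most $\Gamma$.

**PROPOSITION 5.2.** *Fix a model, indices (2.4) with $J\ge4$, an integer $s\ge1$ and $\Gamma>0$. There exists $\delta>0$ such that every $\Gamma$-bounded run of an $s$-vector solver that achieves (5.1) contains at least the number of products in (4.6).*

*Proof.* Consider runs with fewer products than (4.6), and ignore deliveries other than the $J$ required ones. Such a run is described by a pattern and by finitely many matrices. The pattern lists the products and deliveries, the stored vectors that they involve, and the iterate that each delivery approximates. There are finitely many patterns.

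Between two consecutive products, only boundedly many matrices are needed if there are no other deliveries. Additional deliveries do not alter the stored vectors, and we define $\Gamma$-boundedness with respect to the required ones. For each pattern, the matrices then range over a compact set, and

$$
\max_l\frac{\|\tilde z_l-z_l\|}{\|z_l\|}
$$

is a continuous function of them. This function never vanishes, by Proposition 4.4. It therefore has a positive minimum, and any $\delta$ below the least of these minima has the stated property. □

In exact arithmetic, then, the quadratic cost of repeated second passes is avoidable. Logarithmically many vectors reproduce every monitored Lanczos iterate at almost linear cost, and no solver in our class does essentially better with the same storage. Both of our algorithms recover individual iterates from weighted sums, which can cause severe cancellation, and we have neither analyzed nor tested them in floating-point arithmetic. The corresponding trade-off at a fixed working precision remains open, as does the exact exponent for each fixed $s$.
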